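# From Prediction Bits to Robot Speed: Sharp Limits of Governed Navigation in Poisson Forests and in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference governors and backup safety filters keep a robot safe by always holding a collision-free prediction of a fallback motion. Better predictions give faster robots, and in this paper we determine how far this can go for robots of order $n\ge2$ with bounded input. We measure a prediction method, fixed before the environment is known, by the number $B$ of bits that specify one prediction. For trips of polynomial length through a Poisson forest with mean free path $\lambda\to\infty$, we prove that the highest certified speed is
$$(c_n+o(1))\,(\lambda B\ln2)^{1-1/n}$$
whenever $\ln\lambda\ll B\le\lambda^{1/(n-1)-\eta}$ for a fixed $\eta>0$. Here $c_n$ is a braking constant, with $c_2=\sqrt2$. The fastest collision-free motion has speed $\Theta(\lambda)$. Hence every governor with a fixed number of parameters and polynomial precision is polynomially slower than the kinodynamic optimum, however accurate its prediction. For at least logarithmically many bits, the slowdown in a typical forest is also the worst one over all environments, up to a constant, when compared with motions of unit clearance and the same speed bound. With line-of-sight sensing instead of a map, a governor based on Vandermonde simplexes is within a constant factor of every policy that has zero collision probability in the forest.

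## I. Introduction

A fast robot cannot stop at once, so its safety depends on where it could still go. The framework of İşleyen, van de Wouw and Arslan [1] handles this with three elements: a low-level controller that knows nothing about obstacles, a prediction of the region that this controller would sweep, and a governor that issues only commands whose prediction is collision free. Their simulations show that tighter predictions give faster motion. They propose accurate prediction as the way to close the gap between kinematic planning and kinodynamic planning [2].

In this paper, we determine how much of that gap motion prediction can close when the input is bounded. The answer depends on the amount of information in a prediction. Among randomly placed obstacles, each bit buys $\ln2$ mean free paths of braking distance. For example, a robot with acceleration bound $u_{\max}$ has the asymptotic speed limit $\sqrt{2u_{\max}\lambda B\ln2}$, for $B$ in the range given in the abstract.

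### A. Motivation and Relevant Literature

Keeping a fallback motion available is the standard way to avoid inevitable collision states [3]. Governors do this with energy sets [4], directional ellipsoids [5] and Vandermonde simplexes [1], [6]. Backup barrier functions, shielding and gatekeeper filters [7], and planners with backup trajectories [8], follow the same principle. Their loss of performance is documented in comparisons of particular methods [7], [9], and a quantitative theory of layered control is advocated in [10]. We know of no earlier speed bound that is both valid for all such designs and attained.

Karaman and Frazzoli [11] used percolation to study flight through a random forest with a kinematic model. Choudhury, Scherer and Bagnell [12] studied the speed and resolution of kinodynamic lattice planners in that setting. Our $\Theta(\lambda)$ benchmark is in their spirit, but their results do not concern fallback certificates. Limits due to perception appear in [13], [14]. Data-rate theorems [15] bound the flow of information needed for invariance, whereas we bound the information held at one instant.

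Several of our tools are borrowed. Describing an empty region of a Poisson process is the covering problem of Lapidoth, Malär and Wang [16], and our counting follows the logic of rate-distortion theory. Here the empty regions must also fit together along one dynamically feasible motion. We use the path argument of Lipschitz percolation [17] and a quantization lemma of the kind found in [2], [18]. Extreme visibility among random obstacles is studied in [19].

### B. Contributions and Organization of the Paper

Our main result is the speed law of Theorem 1, including its constant. Table I summarizes the results that hold up to constant factors.

**Table I.** Forest speeds hold with high probability for trip lengths between $\lambda^2$ and a fixed power of $\lambda$. Slowdown is relative to motion with unit clearance and speed at most $V$ (Definition 4). In the third row, $B$ is at least a constant times $\ln\lambda$ or $\ln V$.

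| Motion prediction | Best speed in a forest | Worst-case slowdown |
|---|---|---|
| Balls | $O\big((\lambda\ln\lambda)^{(1-1/n)/d}\big)$ | $\Theta(V)$ |
| Convex sets | $\Theta\big((\lambda\ln\lambda)^{1-1/n}\big)$ | $\Theta(\sqrt V)$ |
| Best $B$-bit library | $\Theta\big(\min\{\lambda,(\lambda B)^{1-1/n}\}\big)$ | $\Theta\big(1+V^{1/n}/B^{1-1/n}\big)$ |
| Unrestricted | $\Theta(\lambda)$ | none |

Section II states the problem. Section III proves the speed law and determines the gap to the kinodynamic optimum. Section IV applies these results to finite-dimensional governors and to convex predictions. Section V treats line-of-sight sensing, and Section VI concludes.

## II. From Bits to Speed: Problem Formulation

We consider a robot of order $n\ge2$ with position $x\in\mathbb R^d$, $d\ge2$, and state $\mathbf x=(x,x^{(1)},\dots,x^{(n-1)})$. A motion is *admissible* if $x^{(n-1)}$ is Lipschitz and
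$$\|x^{(n)}\|\le1\quad\text{almost everywhere.}$$
The model of [1] has no input bound, but without one every motion can be sped up at will. The robot is *at rest* if $x^{(1)}=\dots=x^{(n-1)}=0$.

The free space is a closed set $\mathcal F\subseteq\mathbb R^d$. We write $\mathrm{Ball}(q,r)$ for a closed ball and $S^{+\varepsilon}=S+\mathrm{Ball}(0,\varepsilon)$. A set $S$ is *free* if $S\subseteq\mathcal F$, and *clear* if $S^{+1}\subseteq\mathcal F$.

**Definition 1** (*Certified Motion*). Let $\mathfrak M$ be a family of bounded connected sets, called predictions. An admissible motion is *certified by $\mathfrak M$ with tolerance $\varepsilon$* if, at each time $t$, there are $M\in\mathfrak M$ and an admissible *backup* $z:[0,\infty)\to\mathbb R^d$ such that
$$\|\mathbf z(0)-\mathbf x(t)\|\le\varepsilon,\qquad z([0,\infty))\subseteq M^{+\varepsilon},\qquad M\subseteq\mathcal F^{+\varepsilon}.$$
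When no tolerance is mentioned, it is zero.

The definition does not restrict how the robot chooses its motion. The planner may know the whole map, use unlimited computation and switch predictions discontinuously.

**Definition 2** (*Prediction Library*). A *$B$-bit library*, $B\ge1$, consists of at most $2^B$ bounded connected sets. Its predictions are all images of these sets under rigid motions.

A library is always chosen before the environment. It may depend on the statistics of the environment and on the length of the trip. This expresses the separation between low-level control and high-level planning.

**Definition 3** (*Poisson Forest*). The forest with mean free path $\lambda$ has open unit balls, called trees, as its configuration space obstacles. Their centers form a Poisson process of intensity $1/(\omega_{d-1}\lambda)$, where $\omega_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$. A *crossing* is an admissible motion in $\mathcal F$ from rest at the origin to rest at $De_1$. If it takes time $T$, its *speed* is $D/T$.

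We fix $A\ge2$ and assume throughout that
$$\lambda^2\le D\le\lambda^A .$$
"With high probability" (whp) means with probability tending to one as $\lambda\to\infty$. Constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n,d,A$.

**Definition 4** (*Worst-Case Slowdown*). A task consists of a free space, a start and a goal. Let $T_V^*$ be the infimal duration of admissible rest-to-rest motions between them that have a clear trace and satisfy $\|\dot x\|\le V$. Let $T_{\mathfrak M}$ be the infimal duration of rest-to-rest motions between them that are certified by $\mathfrak M$. The *slowdown* of $\mathfrak M$ is the supremum of $T_{\mathfrak M}/T_V^*$ over all tasks with $N\le T_V^*<\infty$, where $N=V^{1/(n-1)}$ is the scale of the braking time.

**From Prediction Bits to Robot Speed.** *Given $B$, find the highest crossing speed and the least slowdown that a $B$-bit library can achieve.*

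Our forest constructions lie in the plane of $e_1,e_2$, which we identify with $\mathbb R^2$. We fix a smooth step $\phi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, has positive derivative in between, and satisfies $\phi(t)+\phi(1-t)=1$. Using $\phi$, a straight rest-to-rest move of length $a$ takes time $O(a^{1/n})$.

## III. From Bits to Speed: General Limits

We first relate speed to the diameter of a prediction. We then relate that diameter to the number of bits, and finally compare the result with the kinodynamic optimum.

### A. Prediction Range and Robot Speed

Consider all functions $\zeta:[0,\infty)\to\mathbb R$ with $|\zeta^{(n)}|\le1$ and $\sup\zeta-\inf\zeta\le1$. Let $\mathcal K\subset\mathbb R^{n-1}$ be the set of their initial jets $(\zeta^{(1)}(0),\dots,\zeta^{(n-1)}(0))$.

The set $\mathcal K$ is convex. It is bounded, because the Taylor polynomial of $\zeta-\zeta(0)$ of degree $n-1$ is bounded by $2$ on $[0,1]$. It is closed by the Arzelà–Ascoli theorem. It contains a neighborhood of the origin, because Hermite interpolation brings a small jet to rest in unit time. By time shifts, all later jets of such a function $\zeta$ also lie in $\mathcal K$.

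**Definition 5** (*Braking Constant*). $c_n=\max\{v:(v,0,\dots,0)\in\mathcal K\}$.

Thus $c_n$ is the highest cruising speed from which a robot on a line can stay in an interval of unit length. We have $0<c_n<\infty$ and $c_2=\sqrt2$.

**Lemma 1** (*Range Limits Speed*). Let $\ell\ge1$ and $\varepsilon\le1$. Suppose that an admissible motion has $\|x(T)-x(0)\|=D$, and that each of its states is within $\varepsilon$ of the initial state of a backup whose trace has diameter at most $\ell$. Then $D/T\le C\ell^{1-1/n}$. If $\varepsilon\to0$ and $D/\ell\to\infty$, then
$$D/T\le(c_n+o(1))\,\ell^{1-1/n}.$$

*Proof.* Let $e$ be the unit vector along $x(T)-x(0)$. Put $\xi(t)=\ell^{-1}\langle e,x(\ell^{1/n}t)\rangle$ on $[0,S]$, where $S=T\ell^{-1/n}$. This scaling preserves the input bound and does not enlarge lower derivatives. Applying it to the backups shows that the jet of $\xi$ always lies in the compact convex set $\mathcal K^{+\varepsilon}$. Hence so does its time average.

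The first entry of this average is $v=D/(T\ell^{1-1/n})$, so $v\le C$. The other entries are $(\xi^{(j)}(S)-\xi^{(j)}(0))/S=O(1/S)$ for $1\le j\le n-2$, and $S=D/(\ell v)\ge D/(C\ell)$. In the stated limit, every accumulation point of the average therefore has the form $(v,0,\dots,0)\in\mathcal K$. ∎

This speed can be approached along any sufficiently gentle path.

**Lemma 2** (*Cruising with a Backup*). For each $\theta\in(0,1)$ there is $C_\theta\ge1$ with the following property. Let $\Gamma(s)=(s,g(s))$ be a smooth path on $[-\ell,D+\ell]$ with $|g^{(m)}|\le Gb^{-m}$ for $1\le m\le n$, where
$$b\le\ell,\qquad C_\theta\ell\le D,\qquad C_\theta G\ell^{n-1}\le b^n. \tag{1}$$
Then there is an admissible rest-to-rest motion along $\Gamma([0,D])$ with $\|\dot x\|\le2c_n\ell^{1-1/n}$ and duration at most
$$\frac{D}{\theta^2c_n\ell^{1-1/n}}+C_\theta\ell^{1/n}.$$
Each of its states has a backup contained in $\Gamma(J)$ for some interval $J$ of length $\ell$.

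*Proof.* See Appendix A. ∎

### B. The Speed Law

Let $S$ be a fixed connected set of diameter $R$, and let $0\le\varepsilon<1$. Then
$$\Pr\big(S\subseteq\mathcal F^{+\varepsilon}\big)\le\exp\big(-(1-\varepsilon)^{d-1}R/\lambda\big). \tag{2}$$
Indeed, the open $(1-\varepsilon)$-neighborhood of $S$ must contain no tree center. Given two points of $S$, every hyperplane that cuts the segment between them orthogonally meets $S$. By Fubini's theorem, the neighborhood therefore has volume at least $\omega_{d-1}(1-\varepsilon)^{d-1}R$.

**Proposition 1** (*Bits Limit Range*). There is a length
$$\ell_B=\lambda B\ln2+O\big(B+\lambda\ln(\lambda B)\big)$$
such that the following holds for large $\lambda$ and every $B$-bit library, with probability at least $1-1/\lambda$. Every prediction that meets $\mathrm{Ball}(0,D+1)$ and lies in $\mathcal F^{+1/\lambda}$ has diameter at most $\ell_B$.

*Proof.* Let $S$ be a library set of diameter $R\ge\lambda$, and fix $q_0\in S$. Its relevant placements are $q\mapsto p+Q(q-q_0)$, with $Q$ orthogonal and $\|p\|\le D+1+R$. Round $Q$ to accuracy $1/(2\lambda R)$ and $p$ to accuracy $1/(2\lambda)$. This moves every point by at most $1/\lambda$. Since $D\le R^A$, at most $R^{C_1}$ rounded placements are needed.

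Put $\lambda'=\lambda(1-2/\lambda)^{1-d}$. By (2) with $\varepsilon=2/\lambda$, some relevant placement of $S$ lies in $\mathcal F^{+1/\lambda}$ with probability at most $R^{C_1}e^{-R/\lambda'}$. This bound decreases for $R\ge C_1\lambda'$. Set
$$\ell_B=\lambda'\big(B\ln2+(2C_1+1)\ln(\lambda B)\big),$$
which is at most $(\lambda B)^2$ for large $\lambda$. Summing over the library sets with $R>\ell_B$ bounds the failure probability by $2^B\ell_B^{C_1}e^{-\ell_B/\lambda'}\le1/\lambda$. ∎

Apply Lemma 1, with $\ell=\ell_B+2/\lambda$, to a crossing up to the time when it first reaches distance $D$. It follows that whp every crossing certified with tolerance $1/\lambda$ has speed
$$O\Big(\big(\lambda(B+\ln\lambda)\big)^{1-1/n}\Big). \tag{3}$$

For a matching construction, one long free prediction is not enough. We need a path through the whole forest such that every stretch of that length is covered by the library.

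**Proposition 2** (*Lane Code*). Let $\ln\lambda\le B\le\lambda^{1-\eta}$ for a fixed $\eta>0$. There are a $B$-bit library and numbers
$$\ell=(1+o(1))\lambda B\ln2,\qquad G=\lambda^{o(1)},\qquad b=\lambda^{1-o(1)}\le\lambda$$
such that whp there is a smooth path $\Gamma(s)=(s,g(s))$ on $[-\ell,D+\ell]$ with these properties:

1. $|g^{(m)}|\le Gb^{-m}$ for $0\le m\le n$.
2. For each interval $J$ of length $\ell$, the set $\Gamma(J)$ lies in a free prediction.
3. The balls of radius $G$ about the start and the goal are free predictions.

*Proof.* Set
$$k=\sqrt{\ln\lambda},\quad a=k\lambda,\quad \mu=\lceil\ln^2\lambda\rceil,\quad w=\lceil\mu e^k\rceil,\quad b=\frac{\lambda}{2\mu w}.$$
For each integer $i$ with $|ia|\le2D$, define *lanes* and *gates* by
$$L_{i,j}=[ia,(i+1)a+\lambda]\times\{3j\},\qquad 0\le j<w,$$
$$R_{i,m}=[ia+2mb,\ ia+(2m+1)b]\times[0,3w],\qquad 0\le m<\mu .$$

For fixed $i$, the lanes have disjoint unit neighborhoods. They are therefore free independently, each with probability at least $e^{-k-2}$. The gates are likewise free independently, each with probability $1-O(bw/\lambda)\ge1/2$. The probability that block $i$ lacks a free lane or a free gate is at most $\exp(-\mu/e^2)+2^{-\mu}$, which is smaller than any power of $1/\lambda$. So whp every block has a free lane $j_i$ and a free gate $m_i$.

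The gates of block $i$ lie over $[ia,ia+\lambda]$, where the lanes of blocks $i-1$ and $i$ overlap. Let $\Gamma$ follow lane $j_{i-1}$ up to gate $m_i$, move to lane $j_i$ inside this gate using $\phi$, and continue in the same way. This path is free and satisfies property 1 with $G=Cw$.

The part of $\Gamma$ over $[ia,(i+r)a]$ is determined, up to translation, by $r+1$ lane indices and $r$ gate indices. Take
$$r=\left\lfloor\frac{(B-1)\ln2}{\ln(w\mu)}\right\rfloor-1 .$$
Let the library consist of all these curves, at most $2^{B-1}$ in number, and one ball of radius $G$. Every interval of length $\ell=(r-1)a$ lies within $r$ consecutive blocks, which gives property 2. Since $\ln(w\mu)=(1+o(1))k$ and $B/k\to\infty$, we have $\ell=(1+o(1))\lambda B\ln2$. In particular $\ell=o(D)$, so enough blocks were defined. Property 3 fails with probability $O(G^d/\lambda)=o(1)$. ∎

Propositions 1 and 2 together give the main result.

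**Theorem 1** (*Speed Law of Motion Prediction*). Fix $\eta,\delta>0$, and suppose that $B/\ln\lambda\to\infty$ and $B\le\lambda^{1/(n-1)-\eta}$. Put
$$v_B=c_n(\lambda B\ln2)^{1-1/n}.$$
In the Poisson forest with $\lambda^2\le D\le\lambda^A$:

1. For every $B$-bit library, whp no crossing certified by it has speed above $(1+\delta)v_B$, even with tolerance $1/\lambda$.
2. Some $B$-bit library whp certifies a crossing of speed at least $(1-\delta)v_B$.

*Proof.* In this range $\ell_B=(1+o(1))\lambda B\ln2=o(D)$. The first claim follows from Proposition 1 and the second part of Lemma 1.

For the second claim, take the path of Proposition 2. Condition (1) holds for each fixed $\theta$ and large $\lambda$, because
$$G\ell^{n-1}/b^n=\lambda^{o(1)}B^{n-1}/\lambda\to0 .$$
The robot moves to $\Gamma(0)$ inside the first ball, follows Lemma 2, and moves from $\Gamma(D)$ to the goal inside the second ball. During the two short moves, its backup is to finish the move and remain at rest. These moves take time $\lambda^{o(1)}$, so the total time is at most $(1+o(1))D/(\theta^2v_B)$. Choose $\theta^2>1-\delta$. ∎

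This construction has the form of a governor. The command is a list of lane and gate indices. The low-level controller brakes along the decoded path and needs no other information about the obstacles.

### C. The Gap to Kinodynamic Planning

**Lemma 3** (*Quantized Motion*). There are $h\in(0,1]$ and an integer $Q$, depending only on $n,d$, with the following property. For every admissible motion $x$ from rest, there is a motion $\hat x$ from the same state such that:

- $\hat x^{(n)}$ is constant on each interval $(ih,(i+1)h)$, with value in $\{-Q,\dots,Q\}^d$;
- $\|\hat x^{(j)}(t)-x^{(j)}(t)\|\le1/2$ for all $t$ and $0\le j<n$;
- $\hat x^{(j)}(ih)\in(h^{n-j}/n!)\,\mathbb Z^d$ for $1\le j<n$.

*Proof.* See Appendix B. ∎

**Proposition 3** (*Kinodynamic Speed*). Whp every crossing has speed at most $C\lambda$, and some crossing with a clear trace and $\|\dot x\|\le\lambda$ has speed at least $c\lambda$.

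*Proof.* See Appendix C. ∎

**Proposition 4** (*A Library for All Environments*). There is a constant $C_0$ such that, for large $V$ and $B\ge C_0\ln V$, some $B$-bit library has slowdown $O(1+V^{1/n}/B^{1-1/n})$.

*Proof.* See Appendix D. ∎

**Theorem 2** (*Size of the Gap*).

1. For $B\ge C_0\ln\lambda$, the best crossing speed that a $B$-bit library certifies whp is
$$\Theta\big(\min\{\lambda,(\lambda B)^{1-1/n}\}\big).$$
2. For large $V$ and $B\ge C_0\ln V$, the least slowdown of a $B$-bit library is
$$\Theta\big(1+V^{1/n}/B^{1-1/n}\big).$$

*Proof.* The speed bound follows from (3) and Proposition 3. With $V=\lambda$, Proposition 3 also shows that whp the forest task satisfies
$$N\le D/\lambda\le T_V^*\le CD/\lambda .$$
Applying Proposition 4 to this task attains the speed bound.

Proposition 4 gives the upper bound on slowdown. For the lower bound, fix a library and take $\lambda=V$ and $D=\lambda^2$. Choose a forest in which both (3) and Proposition 3 hold. In it,
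$$T_{\mathfrak M}/T_V^*\ge c\lambda\big/\min\{\lambda,(\lambda B)^{1-1/n}\}.\qquad∎$$

Thus a typical forest is, up to a constant, a worst environment. Order $V^{1/(n-1)}$ bits are necessary and sufficient for bounded slowdown. This amounts to a constant number of bits for each unit of braking time.

## IV. From Bits to Speed: Example Governors and Predictions

### A. Finite-Dimensional Governors

Practical predictions are described by real numbers. The next result converts such descriptions into bits. Parameter distances are taken in the maximum norm.

**Corollary 1** (*Speed Limit of Finite-Dimensional Governors*). Suppose that a design, fixed before the forest is drawn, has one of the following forms, with $p\ge1$.

- (*Parametric prediction*) Motions are certified by sets indexed by a subset of $[-\lambda^A,\lambda^A]^p$, and these sets depend on the index $\lambda^A$-Lipschitz continuously in the Hausdorff distance. The controller is arbitrary.
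- (*Robustly checked controller*) An arbitrary rule assigns a closed-loop motion from $\mathbf x$ to each pair $(\mathbf x,y)\in[-\lambda^A,\lambda^A]^{nd+p}$ of state and command. At each time, the current pair lies in this box, and the motions assigned to all pairs within $\lambda^{-A}$ of it are admissible, bounded and collision free.

Then whp every crossing allowed by the design has speed $O\big((p\lambda\ln\lambda)^{1-1/n}\big)$.

*Proof.* In the first case, keep one set for each grid cell of side $\lambda^{-A-1}$ that meets the index set. In the second case, keep the bounded traces assigned to the points of a grid of spacing at most $\lambda^{-A}$. Either choice gives a library of $O(p\ln\lambda)$ bits that certifies the crossing with tolerance $1/\lambda$. Now apply (3). ∎

The second case needs no regularity of the controller, and it allows the exact reachable set of the nearby pairs as the prediction. A limit on precision is natural here, because one exact real number can encode a whole trajectory.

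For fixed $p$, the loss against Proposition 3 is at least of order $\lambda^{1/n}/(\ln\lambda)^{1-1/n}$. A bounded loss requires $p\ge c\lambda^{1/(n-1)}/\ln\lambda$.

### B. Balls and Vandermonde Simplexes

For a bandwidth $\beta>0$, define gains by
$$\sum_{i=0}^n\kappa_is^i=\prod_{i=1}^n(s+i\beta),\qquad\sum_{i=0}^{n-1}\hat\kappa_is^i=\prod_{i=2}^n(s+i\beta).$$
The proportional higher-order derivative (PhD) control of [1], with governor position $y$, is
$$x^{(n)}=\kappa_0y-\sum_{i=0}^{n-1}\kappa_ix^{(i)} .$$
By [6, Theorem 1], if $y$ is held constant, the future motion stays in the *Vandermonde simplex*. This is the convex hull of $y$ and the current points $\sum_{i=0}^m(\hat\kappa_i/\hat\kappa_0)x^{(i)}$ for $0\le m<n$.

We keep this controller and prediction, but replace the governor law of [1] by one that settles in finite time.

**Lemma 4** (*Governed Hop*). Let $a>0$, $\beta=a^{-1/n}$ and $\|\Delta\|\le a$. There is a smooth governor motion from $q$ to $q+\Delta$ that takes the robot from rest at $q$ to rest at $q+\Delta$ in time $Ca^{1/n}$. The robot motion and all backups obtained by freezing the governor are admissible. All Vandermonde simplexes lie in the extended segment $q+[-1,2]\Delta$.

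*Proof.* See Appendix E. ∎

**Proposition 5** (*Balls and Convex Predictions*).

1. Whp, crossings certified by balls have speed $O\big((\lambda\ln\lambda)^{(1-1/n)/d}\big)$, and crossings certified by convex sets have speed $O\big((\lambda\ln\lambda)^{1-1/n}\big)$.
2. For large $V$, the family of all balls has slowdown $\Theta(V)$. The family of all bounded convex sets has slowdown $\Theta(\sqrt V)$, and Vandermonde simplexes attain this order.

*Proof.* See Appendix F. ∎

The lower bounds in part 2 arise in a circular corridor, the first example of [1]. Balls include the isotropic Lyapunov predictions used there. By Theorem 2, logarithmically many bits give the exponent $1/n$, so nonconvex predictions improve the worst-case exponent when $n\ge3$.

## V. From Bits to Speed: Unknown Environments

So far the planner has had a map. Suppose now that a robot at $x$ observes only its visibility region $\{q:[x,q]\subseteq\mathcal F\}$. In particular, it can test whether a convex set containing $x$ is free.

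**Definition 6** (*Line-of-Sight Policy*). A line-of-sight policy measurably assigns to each environment an admissible motion on $[0,\infty)$ from rest at the origin. It must be causal: if a second environment gives the same observations along the motion up to time $t$, then the two motions agree up to time $t$. The policy has *zero risk* if, in the Poisson forest, the event that the origin is free and the robot ever leaves $\mathcal F$ has probability zero.

Such a policy may have unlimited memory and need not use predictions.

**Proposition 6** (*Speed at Zero Risk*). For every zero-risk line-of-sight policy, whp the time needed to reach distance $D$ is at least $cD/(\lambda\ln\lambda)^{1-1/n}$.

*Proof.* Apply Proposition 1 to a library consisting of one long segment. Whp, every free segment that meets $\mathrm{Ball}(0,D)$ has length at most $\ell=C\lambda\ln\lambda$. Also, whp the origin is free.

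For each integer $r\ge2$, fix a finite $1/4$-net of the sphere of radius $r$. Form an augmented forest by adding one independent uniform tree center within $1/4$ of each net point. The new trees cover the sphere and avoid $\mathrm{Ball}(0,r-2)$. Adding finitely many independent points with densities to a Poisson process gives a law that is absolutely continuous with respect to the original one [20]. Hence, almost surely, if the origin is free then the policy avoids collision in every augmented forest.

Let $R(t)=\max_{s\le t}\|x(s)\|$, and suppose that $R(t)\le D$. Put $r=\lceil R(t)+\ell+2\rceil$. Everything observed up to time $t$ lies in $\mathrm{Ball}(0,r-2)$. So the motion $z$ in the augmented forest agrees with $x$ up to time $t$, and it never leaves $\mathrm{Ball}(0,r)$. Both motions are admissible, which gives
$$\|x(t+s)-z(t+s)\|\le2s^n/n!\le s^n .$$
Therefore $R(t+\ell^{1/n})\le R(t)+2\ell+3$, and iteration proves the claim. ∎

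**Proposition 7** (*Sensor-Based Vandermonde Governor*). There is a line-of-sight policy, using PhD control and Vandermonde simplexes, that never collides in any environment with a free origin. Whp it crosses the forest at speed at least $c(\lambda\ln\lambda)^{1-1/n}$.

*Proof.* See Appendix G. ∎

**Proposition 8** (*Speed at Vanishing Risk*). There is a line-of-sight policy that whp crosses the forest, without collision, at speed at least $\lambda/\ln^3\lambda$.

*Proof.* See Appendix H. ∎

Propositions 6–8 yield the following.

**Theorem 3** (*Optimality under Line-of-Sight Sensing*). In the Poisson forest with $\lambda^2\le D\le\lambda^A$, the best speed that a zero-risk line-of-sight policy attains whp is $\Theta\big((\lambda\ln\lambda)^{1-1/n}\big)$. A governor with PhD control and Vandermonde prediction attains this order. If the collision probability only has to tend to zero, speed $\lambda/\ln^3\lambda$ is attainable.

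The sensor alone thus costs at most a polylogarithmic factor. The polynomial loss appears when the risk must be exactly zero.

## VI. Conclusions

We determined how the speed of a governed robot with bounded input depends on its order and on the information in its motion prediction. In a known Poisson forest, no design of fixed dimension and polynomial precision closes the gap to kinodynamic planning. In an unknown forest, convex prediction is already optimal up to a constant among zero-risk line-of-sight policies.

These results are asymptotic, and the library bounds require the library to be chosen before the environment. They do not exclude fast backup controllers that read the map or store a long trajectory. Rather, they quantify how many different maneuvers such a controller must be able to produce. Proposition 4 assumes that a fast reference motion is available and makes no claim about the cost of finding it. The exact constants remain open when $B$ has order $\ln\lambda$ or $\lambda^{1/(n-1)}$, and under line-of-sight sensing.

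## Appendix: Proofs

### A. Proof of Lemma 2

The segment $[0,\theta c_n]\times\{0\}$ lies in the interior of $\mathcal K$, because $\mathcal K$ is convex and the origin is interior. For $S\ge2\tau$, define $\sigma$ on $[0,S]$ by $\sigma(0)=0$ and
$$\dot\sigma(t)=\theta c_n\,\phi(t/\tau)\,\phi((S-t)/\tau).$$
If $\tau$ is large, depending on $\theta$, all jets of $\sigma$ lie in $\mathcal K$ and $|\sigma^{(n)}|\le1$. Moreover, $\sigma(S)=\theta c_n(S-\tau)$.

Take $S=\tau+D/(\theta^2c_n\ell)$, which is at least $2\tau$ by (1). Then $s(t)=\theta\ell\,\sigma(t\ell^{-1/n})$ increases from rest at $0$ to rest at $D$ in time $S\ell^{1/n}$.

By the definition of $\mathcal K$, we can continue $\sigma$ from any instant by an admissible function with range at most $1$ and all jets in $\mathcal K$. This gives a continuation of $s$ within an interval of length $\ell$. Both $s$ and these continuations satisfy
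$$|s^{(n)}|\le\theta,\qquad|s^{(j)}|\le C\ell^{1-j/n}\quad(1\le j\le n).$$

By the chain rule, $(g\circ s)^{(n)}$ is a sum of terms $g^{(m)}(s)\,s^{(j_1)}\cdots s^{(j_m)}$ with $j_1+\dots+j_m=n$. Hence, by (1),
$$|(g\circ s)^{(n)}|\le C\sum_{m=1}^nGb^{-m}\ell^{m-1}\le C'G\ell^{n-1}/b^n\le1-\theta .$$
So $\Gamma\circ s$ and its continuations are admissible. Finally, (1) gives $G/b\le1$, which yields the bound on $\|\dot x\|$. ∎

### B. Proof of Lemma 3

First take $h=1$ and consider one coordinate. A chain of $n$ integrators, sampled with zero-order hold, is controllable. So some gain row $K$ makes the sampled closed loop Schur stable.

Let $\mathbf e=\hat{\mathbf x}-\mathbf x$. On $(i,i+1)$, let $\hat x^{(n)}$ be an integer nearest to $K\mathbf e(i)$. The rounding error and $x^{(n)}$ enter the stable recursion for $\mathbf e(i)$ as bounded disturbances. Since $\mathbf e(0)=0$, the inputs and all entries of $\mathbf e(t)$ are bounded by an integer $Q=Q(n)$. Integration from rest gives, for $1\le j<n$,
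$$\hat x^{(j)}(i)=\sum_{m<i}u_m\frac{(i-m)^{n-j}-(i-m-1)^{n-j}}{(n-j)!}\in\frac1{n!}\mathbb Z,$$
where $u_m$ is the integer input on step $m$.

For general $h$, apply this construction to $h^{-n}x(ht)$ and scale back. The error in the $j$th derivative is at most $\sqrt d\,Qh^{n-j}$. Choose $h=1/(2\sqrt d\,Q)$. ∎

### C. Proof of Proposition 3

*Upper bound.* Let $T_0=cD/\lambda$. There are at most $e^{C(T_0+1)}$ motions on $[0,T_0]$ that start from rest at the origin and have the quantized inputs of Lemma 3. For each one that reaches distance $D-1/2$, consider its trace up to the first such time.

A crossing of duration at most $T_0$ would put one of these traces inside $\mathcal F^{+1/2}$. By (2), this has probability at most
$$\exp\big(C(T_0+1)-2^{1-d}(D-1/2)/\lambda\big),$$
which tends to zero for small $c$.

*Lower bound.* Let $I=\lceil D/(c\lambda)\rceil$ and $b=D/I$. For integers $0\le i\le I$ and $j\ge0$, call the site $(i,j)$ *open* if $[ib,(i+1)b]\times[j-1,j+1]$ is clear. A site is closed with probability $q\le Cc$. Sites in the same class modulo $(2,6)$ are independent.

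Following [17], consider walks on these sites that start in row $0$. A walk may step from a closed site $(i,j)$ to $(i,j+1)$, and from any site $(i,j)$ to $(i\pm1,j-1)$. A self-avoiding walk of $m$ steps makes at least $m/2$ upward steps. It therefore visits at least $m/24$ closed sites of one class. With $w=\lceil\ln^2\lambda\rceil$ and $c$ small, the probability that some walk reaches row $w$ is at most
$$(I+1)\sum_{m\ge w}3^mq^{m/24}=o(1).$$

Let $F(i)<w$ be the highest reachable row in column $i$. By maximality, $(i,F(i))$ is open, and the downward steps give $|F(i+1)-F(i)|\le1$. On $[ib,(i+1)b]$, put
$$g(s)=F(i)+\big(F(i+1)-F(i)\big)\,\phi(s/b-i),$$
and extend $g$ by constants outside $[0,D]$. Its graph over $[0,D]$ is clear, and $|g^{(m)}|\le Cb^{-m}$ for $1\le m\le n$.

Apply Lemma 2 with $\theta=1/2$ and $\ell=c'\lambda^{n/(n-1)}$. For small $c'$, condition (1) holds, $\|\dot x\|\le\lambda$, and the duration is $O(D/\lambda)$. Whp the balls of radius $w$ about the start and the goal are clear. Two short lateral moves then complete the crossing. ∎

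### D. Proof of Proposition 4

Let $\gamma$ be an admissible rest-to-rest motion of duration $T\ge N$, with a clear trace and $\|\dot\gamma\|\le V=N^{n-1}$. Extend it by constants to the real line. The Landau–Kolmogorov inequality, applied to $\dot\gamma$, gives
$$\|\gamma^{(j)}\|\le CN^{n-j}\qquad(1\le j\le n). \tag{4}$$
The quantized motion $\hat\gamma$ of Lemma 3 has a free trace and also satisfies (4), with a larger constant.

Cut $\hat\gamma$ into pieces of duration $H=rh$, where $r=\lfloor c\min\{B,N\}\rfloor$. Up to translation, a piece is determined by its initial derivatives and its $r$ inputs. By Lemma 3 and (4), there are at most $(CV)^{nd}(2Q+1)^{dr}$ possible pieces. This is at most $2^{B-1}$ when $c$ is small and $C_0$ is large. Let the library consist of the traces of all these pieces and the unit ball. It does not depend on the task.

The robot traverses the piece that begins at $t_0$ as
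$$x(t)=\hat\gamma\big(t_0+H\phi(t/\tau)\big),\qquad0\le t\le\tau .$$
This is a rest-to-rest motion. Since $H\le N$,
$$\|x^{(n)}\|\le C\tau^{-n}\sum_{m=1}^nH^mN^{n-m}\le C'\tau^{-n}HV,$$
so it is admissible for $\tau=(C'HV)^{1/n}$. Its backup is to finish the piece and remain at rest.

After $\lceil T/H\rceil\le2T/H$ pieces, the robot is within $1/2$ of the goal. It finishes in constant time inside the free unit ball about the goal. The total time is
$$O\big(TV^{1/n}/H^{1-1/n}\big)=O\big(T(1+V^{1/n}/B^{1-1/n})\big).$$
Let $T$ approach $T_V^*$. ∎

### E. Proof of Lemma 4

For a constant $\tau\ge1$, set
$$x(t)=q+\Delta\,\phi(\beta t/\tau),\qquad y(t)=\sum_{i=0}^n\frac{\kappa_i}{\kappa_0}x^{(i)}(t).$$
This pair satisfies the PhD equation, and the move takes time $\tau/\beta=\tau a^{1/n}$.

The ratios $\kappa_i/\kappa_0$ and $\hat\kappa_i/\hat\kappa_0$ are constants times $\beta^{-i}$. Hence every vertex of the simplex has the form $q+(\phi+O(1/\tau))\Delta$ with a scalar coefficient.

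If the governor is frozen, the error $z-y$ solves a fixed stable linear equation in the time variable $\beta t$, with initial data $O(a/\tau)$. Thus $\|z^{(n)}\|\le C\beta^na/\tau=C/\tau$. Also $\|x^{(n)}\|\le C/\tau^n$. All claims follow for large $\tau$. ∎

### F. Proof of Proposition 5

*Forest.* Proposition 1, applied to one long segment, shows that whp all free segments meeting $\mathrm{Ball}(0,D)$ have length $O(\lambda\ln\lambda)$. The same bound therefore holds for the diameter of free convex sets that meet this ball. A union bound over centers in a unit grid shows that whp all free balls meeting it have radius $O((\lambda\ln\lambda)^{1/d})$. Lemma 1 gives part 1.

*Lower bounds on slowdown.* Let $\mathcal F$ be the closed unit neighborhood of a circle of radius $R=N^n=NV$, with antipodal start and goal on the circle. The motion along the circle with angle $\pi\phi(t/(CN))$ shows that $T_V^*\le CN$. The speed bound gives $T_V^*\ge2N$.

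The projection of $\mathcal F$ onto the plane of the circle is an annulus with radii $R\pm1$. Hence free balls have diameter at most $2$, and free convex sets have diameter at most $4\sqrt R+2$. By Lemma 1, certified motions take time at least $cNV$ and $cN\sqrt V$, respectively.

*Upper bounds on slowdown.* Take $\gamma$ as in Appendix D. For balls, sample $\gamma$ at time steps $1/V$. Each chord lies in the free unit ball about its first endpoint and takes constant time, so the total time is $O(TV)$.

For simplexes, sample at time steps $h'=cN^{1-n/2}$. By (4), each extended chord lies within $C{h'}^2N^{n-2}\le1$ of the trace of $\gamma$, so it is free. Lemma 4 with $a=h'V$ traverses each chord in time $O(\sqrt N)$. The total time is $O(T\sqrt N/h')=O(T\sqrt V)$. ∎

### G. Proof of Proposition 7

Let $I=\lceil D/(c\lambda\ln\lambda)\rceil$, $a=D/I$, $w=\lceil\sqrt\lambda\rceil$ and $W=5w$. For $0\le i\le I$, stage $i$ has the lanes and cross-lines
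$$[(i-2)a,(i+3)a]\times\{5j\},\qquad\{ia-5j\}\times[-W,2W],\qquad0\le j\le w.$$

The lanes of one stage are clear independently, each with probability at least $e^{-Ca/\lambda}\ge\lambda^{-1/4}$ for small $c$. Its cross-lines are also clear independently, each with probability $1-O(\lambda^{-1/2})$. Hence whp every stage has a clear lane and a clear cross-line, and the cross-lines through the start and the goal are clear.

The robot first tests the cross-line through the start. Whenever it is at rest on a clear cross-line of stage $i<I$, at a height in $[0,W]$, it makes at most five hops of Lemma 4:

1. It hops to height $0$ and then to height $W$, testing each lane of stage $i$ as it passes.
2. It hops to a clear lane.
3. It hops along that lane to abscissa $(i+1)a$, testing each cross-line of stage $i+1$ as it passes.
4. It hops back to the last of these cross-lines that was clear.

At stage $I$, it hops to the goal. If a search fails, or if the first or the last cross-line is not clear, it remains at rest.

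Each test concerns a convex set that contains the robot, so line of sight suffices. Since $W=o(a)$, the extended segment of every hop lies in a lane or cross-line already seen to be clear. The policy is therefore safe in every environment with a free origin. Whp it arrives in time $O(Ia^{1/n})=O(D/a^{1-1/n})$. ∎

### H. Proof of Proposition 8

Let $k=\lceil\ln\lambda\rceil$ and $b=D/\lceil Dk^2/\lambda\rceil$. Use the $k+1$ lanes at heights $0,3,\dots,3k$ and the cells $[ib,(i+1)b]\times[0,3k]$.

The number of trees that meet $2k+1$ consecutive cells is Poisson with bounded mean. It exceeds $k$ with probability at most $C^k/k!$, which is smaller than any power of $1/\lambda$. So whp every such window over $[0,2D]$ meets at most $k$ trees. Each tree meets at most one lane and at most two cells. Every window then contains a free cell, and also a lane that is free along the whole window. In addition, the first and the last cell of $[0,D]$ are free with probability $1-O(1/k)$.

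The first coordinate follows a fixed increasing rest-to-rest profile from $0$ to $D$. It has input at most $1/2$, velocity at most $v=2\lambda/\ln^3\lambda$, and duration $D/v+O(v^{1/(n-1)})\le2D/v$. The robot thus spends time at least $b/v\ge ck$ in each cell. This suffices for three lateral rest-to-rest moves with input at most $1/2$, since each takes time $O(k^{1/n})$.

On entering a cell, the robot tests whether the cell is free. If it is not, the robot keeps its lane. If it is, the robot moves to height $0$, sweeps to height $3k$, and settles in the lane whose free stretch extends farthest ahead. In the last cell it settles at height $0$.

On the event above, each chosen lane is free through the next $2k+1$ cells, and one of those cells is free. By induction, the robot reaches the goal without collision, at speed at least $v/2=\lambda/\ln^3\lambda$. ∎
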